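# Linear Bellman Completeness Does Not Suffice for Efficient Self-Play, Even with Two Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration applies to zero-sum games as it does to Markov decision processes, and in both settings its regression problems are well-specified under *Bellman completeness*. For one agent and linear function approximation, completeness is now known to permit polynomial-time exploration as well. We show that this fails for two players, even when the learner controls both.

Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time self-play algorithm can tell whether a linear Bellman complete game has value $0.9$ or $-0.9$. The hard games have two actions and known deterministic transitions, and every direction of their feature space is reachable. Under the randomized Exponential Time Hypothesis, time $\exp(d^{1-o(1)})$ is necessary in dimension $d$. This is nearly tight: time $\exp(\tilde O(d))$ and polynomially many samples suffice. We also show that learning an equilibrium policy, rather than the value, can require exponentially many samples even when $d=1$.

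## 1 Introduction

Many of the best-known successes of reinforcement learning (RL) concern two-player zero-sum games. The learner improves by *self-play*: it chooses the moves of both players, observes the outcomes, and fits a value function to the data. Since the state space is enormous, the value function is taken from a restricted class. One would like to know which properties of this class make efficient learning possible.

**Value iteration and Bellman completeness.** Value iteration goes back to Shapley's work on games [Sha53]. With function approximation, it moves backward through the steps $h=H,\dots,1$. At each step it regresses the reward plus the estimated value of the next state onto the function class. In a turn-based game, the estimated value of a state is a maximum or a minimum over actions, according to whose turn it is.

The class is *Bellman complete* if all of these regression problems are well-specified. We consider linear functions of known features $\phi_h(x,a)$ of dimension at most $d$, so each regression is ordinary least squares. Given sufficiently exploratory data, approximate value iteration then succeeds for two players just as it does for one [PSPP15]. The remaining issue is how to collect such data.

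### 1.1 Exploration in linear Bellman complete games

For one agent, this issue has been settled. Zanette et al. [ZLKB20a] obtained polynomial sample complexity with a computationally inefficient algorithm. Polynomial-time algorithms followed in three special cases:

- every direction of feature space is reachable [ZLKB20b];
- the transitions are deterministic [WSKS24, MRO26];
- the number of actions is constant, due to Golowich and Moitra [GM24].

Recently Fan [Fan26] removed all three restrictions, keeping only the norm bound $B$ assumed in [GM24].

There is good reason to expect the same for games. The efficient algorithms for tabular and linear MDPs both extend to zero-sum games [BJ20, XCWY20], and so do the statistical guarantees based on completeness [JLY22, HLWY22]. The latter, however, rest on optimization problems for which no efficient method is known. We ask about a modest goal, which any algorithm that learns an equilibrium can meet by playing that equilibrium repeatedly.

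**Question 1.1.** *Can a self-play algorithm estimate the value of a linear Bellman complete game to within $\epsilon$ in time $\mathrm{poly}(d,H,B,1/\epsilon)$, at least when the number of actions is constant?*

Earlier hardness results do not answer this question.

1. Kane et al. [KLLM22, KLL+23] prove hardness when only the *optimal* value functions are linear, with a lower bound of $\exp(\tilde\Omega(\min\{d,H\}^{1/4}))$. Their instances do not provide completeness, which constrains the backup of every linear function.
2. Golowich, Moitra and Rohatgi [GMR24] separate exploration from regression under a cryptographic assumption. Their separation uses a nonlinear function class.
3. The lower bounds of [BJY20, LWJ22] concern competing with the best response to an external opponent. In self-play there is no such opponent, and nobody can stop the learner from visiting any state it knows how to reach.

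#### 1.1.1 Main results

The answer to Question 1.1 is negative, even in the intersection of the three special cases above.

**Theorem 1.2** (Informal version of Theorem 5.4). *Consider linear Bellman complete games with two actions, known deterministic transitions, horizon $O(d^3)$, and a single random payoff in $\{-1,1\}$ at the last step. Assume every feature direction is reachable to extent $1/\mathrm{poly}(d)$, so that $B=\mathrm{poly}(d)$.*

*Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time self-play algorithm distinguishes value $0.9$ from value $-0.9$. Under the randomized Exponential Time Hypothesis, none does so in time $\exp(d^{1-c})$ for any constant $c>0$. The same bounds hold for choosing a near-optimal first move.*

The dependence on $d$ is nearly optimal. Global optimism over a net estimates the value of every linear Bellman complete game with polynomially many episodes, in time $(dHB/\epsilon)^{O(d)}$ for a constant number of actions (Proposition 6.1). Thus exhaustive search is essentially the best method in general. The lower bound in terms of the horizon is $\exp(H^{1/3-o(1)})$, which we do not claim is tight.

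All of the difficulty lies in exploration. In the hard games the Bellman operators are explicit, and the only unknown is a linear function describing the mean final payoff. Well-specified linear regression therefore does not by itself explain the results of [GM24, Fan26]. Those results also depend on every backup being a maximum.

Our second result explains why we focus on the value. The equilibrium guarantee of [JLY22] assumes completeness for best-response operators in addition to the minimax operator. Some such addition is necessary.

**Theorem 1.3** (Informal version of Theorem 6.2). *There are linear Bellman complete games with two actions and $d=B=1$ in which learning an approximately unexploitable policy requires $\Omega(2^H)$ episodes of self-play.*

We make no hardness claim under the stronger best-response assumption.

**Proof idea of Theorem 1.2.** We turn a circuit of linear and maximum gates into a Bellman complete game. Value iteration evaluates the circuit. A play of the game performs backpropagation, with the players choosing which input of each gate receives the gradient. The final payoff is informative only if the gradient has not vanished.

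We then design a circuit that has an $\mathsf{NP}$ witness as a fixed point, but whose gradient shrinks by a constant factor unless the players' choices certify satisfiability. Repeating this circuit preserves the value of the game while making it invisible to an efficient learner.

**Organization of the paper.** Section 2 gives definitions and Section 3 an overview. Section 4 develops two building blocks, which Section 5 combines to prove Theorem 1.2. Section 6 treats sample complexity, and Section 7 states the known results that we use.

## 2 Preliminaries

A *turn-based zero-sum game* has a horizon $H$, state sets $\mathcal X_1,\dots,\mathcal X_H$, a finite action set $\mathcal A$, and an initial state $x_1$. Each state is owned by one of two players, Max and Min. At step $h$, the owner of $x_h$ chooses $a_h$. Min then pays Max a possibly random reward $r_h\in[-1,1]$, and the next state is drawn from $P_h(\cdot\mid x_h,a_h)$.

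For policies $\mu$ of Max and $\nu$ of Min, let $V^{\mu,\nu}$ be the expected total reward. The *value* is $V^\star=\max_\mu\min_\nu V^{\mu,\nu}$, and $Q_h^\star(x,a)$ is the minimax value of the remaining reward after taking $a$ at $x$. Turn-based games are a special case of simultaneous-move games, so our lower bounds apply to those too.

### 2.1 The self-play problem

In each episode, the learner starts at $x_1$, chooses the actions of both players, and observes states, owners and rewards. It may evaluate the features of any state-action pair. Running time is measured on a randomized Turing machine.

The *randomized Exponential Time Hypothesis* (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3SAT on $k$ variables in time $2^{ck}$. By the sparsification lemma [IPZ01], it rules out time $2^{o(M)}$ on formulas with $M$ clauses.

### 2.2 Function approximation

We are given features $\phi_h:\mathcal X_h\times\mathcal A\to\mathbb R^{d_h}$ and put $d=\max_h d_h$. As in [ZLKB20a], the dimension may depend on the step. For $\theta\in\mathbb R^{d_h}$, define

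$$
V_h(x;\theta)=\begin{cases}\max_{a}\langle\phi_h(x,a),\theta\rangle&\text{if Max owns }x,\\ \min_{a}\langle\phi_h(x,a),\theta\rangle&\text{if Min owns }x.\end{cases}
$$

By convention $d_{H+1}=0$ and $V_{H+1}=0$.

**Definition 2.1** (Linear Bellman completeness). A game is *linear Bellman complete* if for every $h$ and every $\theta\in\mathbb R^{d_{h+1}}$ there is $\mathcal T_h\theta\in\mathbb R^{d_h}$ such that, for all $x,a$,

$$
\langle\phi_h(x,a),\mathcal T_h\theta\rangle=\mathbb E\left[r_h+V_{h+1}(x_{h+1};\theta)\mid x_h=x,\ a_h=a\right].
$$

If Max owns every state, this is the usual single-agent definition. In general it gives $Q_h^\star=\langle\phi_h,\theta_h^\star\rangle$, where $\theta_h^\star=\mathcal T_h\theta_{h+1}^\star$.

**Assumption 2.2** (Boundedness). *All features satisfy $\|\phi_h(x,a)\|_2\le1$. For a known $B\ge1$, every $\theta$ with $\sup_{x,a}|\langle\phi_h(x,a),\theta\rangle|\le1$ satisfies $\|\theta\|_2\le B$.*

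**Definition 2.3** (Reachability). A game is *$\rho$-reachable* if for every $h$ and every unit vector $\theta\in\mathbb R^{d_h}$, some pair of policies achieves $|\mathbb E\langle\phi_h(x_h,a_h),\theta\rangle|\ge\rho$.

Reachability implies the second part of Assumption 2.2 with $B=1/\rho$.

We allow random rewards, as do [WSKS24, MRO26, Fan26]. To obtain deterministic rewards as in [GM24], one can replace our final random payoff by a random transition to one of two extra states, whose scalar feature and reward are both $1$ or both $-1$.

## 3 Technical overview

### 3.1 Prior work: exploration via Bellman-linear bonuses

Golowich and Moitra [GM24] call a function of the state *Bellman-linear* if its conditional expectation is linear in the preceding features. They explore by adding nonnegative Bellman-linear bonuses, built from the convex functions $\theta\mapsto\max_a\langle\phi_h(x,a),\theta\rangle$. Nonnegative functions of this kind are also central in [Fan26].

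No such general-purpose bonus exists for games. Suppose a state-action pair with feature $0$ leads, with equal probability, to a Max state with feature set $\Phi$ and a Min state with feature set $-\Phi$. The two values cancel for every $\theta$, so this transition is consistent with completeness. A Bellman-linear bonus must also cancel on these two states. If it is nonnegative, it vanishes on both.

This rules out one method. To rule out all methods, we use the same symmetry to embed a computation in the game.

### 3.2 Games that run a circuit backward

Let the state carry a vector $z$, and let an action add $\langle c,z\rangle v$ to it, for a chosen $v$ in a fixed set $\mathcal V$. Give the move to Max if $\langle c,z\rangle\ge0$ and to Min otherwise. In either case the value of the state under $\theta$ is

$$
\langle z,\theta\rangle+\langle c,z\rangle\max_{v\in\mathcal V}\langle v,\theta\rangle .
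$$

This is linear in $z$, so completeness holds. The backup applies a maximum gate to $\theta$, while the action passes a gradient through one input of that gate.

Gaubert and Vlassopoulos [GV25] also represent ReLU networks as turn-based games running backward through the network. Their games move among individual neurons. Ours carry an entire gradient, so contributions of opposite sign cancel before the learner receives any feedback.

It matters that the owner depends on the state. If it depended only on the step, then the identity $\min(\cdot)=-\max(-\,\cdot)$ would make the MDP in which one agent takes all the moves linear Bellman complete.

### 3.3 Making the gradient vanish

It is easy to build a circuit whose output is nonzero only near a satisfying assignment. This is not enough. The learner need not play the equilibrium of any $\theta$: it may select gate inputs arbitrarily, route a large gradient to the last step, and learn the payoff vector by regression. We therefore need control over every selection.

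**Problem 3.1.** Given a formula, construct a circuit $F:\mathbb R^n\to\mathbb R^n$ with the following properties. Here $J$ denotes the linear map obtained by selecting one input at each maximum gate.

1. If the formula is satisfiable, then $F(y)=y$ and $F(-y)=-y$ for some $y\in\{\pm1\}^n$.
2. Every selection satisfies $\|J^\top\|_{1\to1}\le1$.
3. Any selection with $\|J^\top\|_{1\to1}>2/5$ certifies satisfiability.

When $F$ is iterated, the first property keeps the value large, the second keeps the features bounded, and the third hides the payoff. The first and third pull against each other. The circuit must reproduce every bit of $y$, yet a wire that simply copies a bit lets the gradient through for free.

### 3.4 Passing each bit through a hard norm

From label cover we obtain a symmetric set $Z$ inside a box $\prod_j[-w_j,w_j]$, where $\sum_jw_j=1$. If the formula is satisfiable, $Z$ contains a vertex of the box, whose sign vector we call $y$. Otherwise every point of $Z$ has $\ell_1$ norm at most $1/5$. The seminorm $N(\theta)=\max_{g\in Z}\langle g,\theta\rangle$ has a small circuit.

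For scalars, put $\alpha\odot\alpha'=(|\alpha+\alpha'|-|\alpha-\alpha'|)/2$, which equals $\alpha\alpha'$ on $\{\pm1\}$. Extending $\odot$ entrywise in its second argument, define

$$
F(\theta)_i=N\!\left(\frac{\theta_i\odot\theta+\theta}{2}\right)-N\!\left(\frac{\theta_i\odot\theta-\theta}{2}\right).\tag{1}
$$

In words, we multiply the whole witness by its $i$th bit and then use $N$ to read that bit back. This gives the first property.

If the two copies of $N$ select $g^+,g^-\in Z$, the gradient splits into $(g^+-g^-)/2$ and $(g^++g^-)/2$. Their total mass is

$$
\Big\|\frac{g^+-g^-}{2}\Big\|_1+\Big\|\frac{g^++g^-}{2}\Big\|_1=\sum_j\max\{|g_j^+|,|g_j^-|\}\le\min\big\{1,\ \|g^+\|_1+\|g^-\|_1\big\}.\tag{2}
$$

The two bounds on the right give the second and third properties. The first bound holds because both vectors lie in the same box, so using $N$ twice costs no factor of two.

## 4 Building blocks

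### 4.1 Bellman complete games from linear moves

**Definition 4.1** (Move). A *move* from $\mathbb R^{k}$ to $\mathbb R^{k'}$ is a triple $(L,c,\mathcal V)$, where $L\in\mathbb R^{k'\times k}$, $c\in\mathbb R^k$, and $\mathcal V\subset\mathbb R^{k'}$ is a finite nonempty set of *options*. Choosing $v\in\mathcal V$ sends $z$ to $Lz+\langle c,z\rangle v$. We call $\langle c,z\rangle$ the *weight*. The *backup* of the move is

$$
S(\theta)=L^\top\theta+c\cdot\max_{v\in\mathcal V}\langle v,\theta\rangle .
$$

An initial vector $z_0$ and a sequence of $H$ composable moves, each with at most two options, define a game as follows.

- The states at step $h$ are the action histories $x\in\{0,1\}^{h-1}$, and action $a$ leads to $xa$. If a move has one option, both actions choose it.
- Let $z(x)$ be the vector obtained from $z_0$ by applying the choices in $x$. Max owns $x$ if the weight of the next move at $z(x)$ is nonnegative. Otherwise Min owns $x$.
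- The features are $\phi_h(x,a)=z(xa)/5$.
- Rewards vanish before step $H$. Given a vector $\theta^{\rm fin}$, the last reward lies in $\{\pm1\}$ and has mean $\langle z(xa),\theta^{\rm fin}\rangle$. We require this mean to lie in $[-1,1]$.

A *play* is a sequence of $H$ actions.

**Lemma 4.2.** *This game is linear Bellman complete. If $S_h$ is the backup of move $h$, then $V^\star=\langle z_0,S_1\circ\cdots\circ S_H(\theta^{\rm fin})\rangle$.*

*Proof.* Let $(L,c,\mathcal V)$ be move $h$, and put $z=z(x)$. If $\langle c,z\rangle\ge0$, the owner maximizes $\langle c,z\rangle\langle v,\theta\rangle$ over $v$. If $\langle c,z\rangle<0$, the owner minimizes it. In both cases the result is $\langle c,z\rangle\max_v\langle v,\theta\rangle$. Hence

$$
V_h(x;\theta)=\langle z(x),S_h(\theta)\rangle/5 .
$$

For $h<H$, it follows that $V_{h+1}(xa;\theta)=\langle\phi_h(x,a),S_{h+1}(\theta)\rangle$, so we may take $\mathcal T_h=S_{h+1}$. At step $H$ the mean reward is $\langle\phi_H,5\theta^{\rm fin}\rangle$. The formula for $V^\star$ follows by backward induction and positive homogeneity of the backups. ∎

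**Lemma 4.3** (Two options suffice). *A move $(I,c,\{v_1,\dots,v_k\})$ with $k\ge3$ can be replaced by $k-1$ moves with two options each, with the same outcomes and the same composite backup. The replacement temporarily adds one coordinate $t$. Each intermediate vector is either $(z,\langle c,z\rangle)$ or $(z+\langle c,z\rangle v_j,0)$ for some $j$, and both forms can occur at every intermediate step.*

*Proof.* The player goes through the options in order, either committing to the current one or passing.

- The first move has $Lz=(z,0)$, weight $\langle c,z\rangle$, and options $(v_1,0)$ and $(0,1)$.
- For $2\le j\le k-2$, move $j$ has $L(z,t)=(z,0)$, weight $t$, and options $(v_j,0)$ and $(0,1)$.
- The last move has $L(z,t)=z$, weight $t$, and options $v_{k-1}$ and $v_k$.

After a commitment $t=0$, so later choices have no effect. This proves the claims about outcomes. Going backward from $\theta$, the coefficient of $t$ is the running maximum of the numbers $\langle v_j,\theta\rangle$. The backup of the first move then gives $\theta+c\max_j\langle v_j,\theta\rangle$. ∎

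### 4.2 A hard norm

The next lemma uses the standard Hadamard encoding of label cover. See [BRS15] for related reductions to norm maximization. We write $y\circ w$ for the entrywise product.

**Lemma 4.4.** *There are a constant $A_0$ and a polynomial-time algorithm that maps a 3CNF formula $\psi$ with $M$ clauses to integers $m\le n$ with $M\le n\le M^{1+o(1)}$, a probability vector $w\in\mathbb Q^n$, and nonempty sets $G_1,\dots,G_m\subset\mathbb Q^n$ with $G_\ell=-G_\ell$ and $|G_\ell|\le A_0$. The Minkowski sum $Z=G_1+\dots+G_m$ satisfies:*

1. *$|g_j|\le w_j$ for all $g\in Z$ and $j\in[n]$.*
2. *If $\psi$ is satisfiable, then $y\circ w\in Z$ for some $y\in\{\pm1\}^n$ with $y_1=1$.*
3. *If $\psi$ is unsatisfiable, then $\|g\|_1\le1/5$ for all $g\in Z$.*

*Proof.* Apply Theorem 7.1 with $\delta=1/25$ and discard isolated vertices. Let $[m]$ be the left vertices and $E$ the edges. Enlarge the right alphabet to $\Gamma=\{0,1\}^{\kappa}$, with $\kappa$ constant. For $b,\tau\in\Gamma$, let $\chi_b(\tau)=(-1)^{b\cdot\tau}$. If a projection $\pi_e(\alpha)$ is undefined, set $\chi_{\pi_e(\alpha)}=0$.

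Coordinates are pairs $(k,\tau)$, where $k$ is a right vertex and $\tau\in\Gamma$. For a left vertex $\ell$ and a left label $\alpha$, define

$$
g_{\ell,\alpha}(k,\tau)=\frac1{|E||\Gamma|}\sum_{e=(\ell,k)}\chi_{\pi_e(\alpha)}(\tau),\qquad w(k,\tau)=\frac{\deg k}{|E||\Gamma|}.
$$

Let $G_\ell$ consist of all the vectors $\pm g_{\ell,\alpha}$. Append zero coordinates if necessary so that $n\ge\max\{m,M,2\}$. Item 1 is immediate.

For item 2, take labels $(\alpha_\ell)$ and $(b_k)$ that satisfy every edge. Then $\sum_\ell g_{\ell,\alpha_\ell}=y\circ w$, where $y(k,\tau)=\chi_{b_k}(\tau)$ and $y=1$ on the appended coordinates. Since $Z=-Z$, we may assume $y_1=1$.

For item 3, let $g=\sum_\ell\pm g_{\ell,\alpha_\ell}$. Let $f_{k,b}$ be the fraction of edges $e=(\ell,k)$ at $k$ with $\pi_e(\alpha_\ell)=b$. Then

$$
g(k,\tau)=w(k,\tau)\sum_b\gamma_{k,b}\chi_b(\tau)\qquad\text{with }|\gamma_{k,b}|\le f_{k,b}.
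$$

By Cauchy–Schwarz, Parseval's identity and $\sum_bf_{k,b}\le1$,

$$
\mathbb E_\tau\Big|\sum_b\gamma_{k,b}\chi_b(\tau)\Big|\le\Big(\sum_bf_{k,b}^2\Big)^{1/2}\le\Big(\max_bf_{k,b}\Big)^{1/2}.
$$

Jensen's inequality now gives

$$
\|g\|_1\le\Big(\sum_k\frac{\deg k}{|E|}\max_bf_{k,b}\Big)^{1/2}.
$$

The sum in parentheses is the fraction of edges satisfied when each right vertex takes its most popular label. It is at most $1/25$. ∎

From now on,

$$
N(\theta)=\max_{g\in Z}\langle g,\theta\rangle=\sum_{\ell=1}^m\max_{g\in G_\ell}\langle g,\theta\rangle .
$$

If $\psi$ is satisfiable, items 1 and 2 and the symmetry of $Z$ give $N(y)=N(-y)=1$.

## 5 The reduction

**The moves.** Fix $\psi$, apply Lemma 4.4, and set $\beta=1/(40n^3)$. The game consists of $n$ *stages*. Each stage takes an input register $p$ and builds an output register $q\in\mathbb R^n$, using a scratch register $u\in\mathbb R^n$. The input of the first stage is the scalar $z_0=p_1=1$. The input of each later stage is the output of the preceding one.

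Unless stated otherwise, a move has $L=I$. To *delete* coordinates, we use a move whose matrix is the corresponding projection and whose only option is $0$.

To *create* a coordinate $k$, we use two moves with options $\pm e_k$. The first appends the coordinate (its matrix is $Lz=(z,0)$) and has weight $\beta p_1$. The second has weight $-\beta p_1$. The new coordinate therefore starts at $0$ or $\pm2\beta p_1$. This small freedom serves only to ensure reachability.

> **One stage.**
>
> 1. Create $q_1,\dots,q_n$.
> 2. For each coordinate $i$ of $p$:
>    - (a) Create $u_1,\dots,u_n$.
>    - (b) For each $s\in\{\pm1\}$ and $\ell\in[m]$, make a move with weight $sp_i$. Its options are the vectors equal to $g/2$ on $u$, to $sg/2$ on $q$, and to $0$ on $p$, for $g\in G_\ell$.
>    - (c) For each $j\in[n]$, and then each $s\in\{\pm1\}$, make a move with weight $su_j$. Its options are $\pm(e_i+se_j)/2$ on $q$, and $0$ elsewhere.
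>    - (d) Delete $u$.
> 3. Delete $p$, and rename $q$ as $p$.

We split the moves of step 2(b) using Lemma 4.3. The resulting sequence has two actions per step, dimension $3n\le d\le3n+1$, and length $H=O(n^3)$. It can be written down in polynomial time. The vectors along any play have polynomial bit length and are computable in polynomial time.

Within a stage, let $g^{i,s}\in Z$ be the sum over $\ell$ of the elements of $G_\ell$ chosen in step 2(b) for the pair $(i,s)$. Call a play *heavy* if $\|g^{i,s}\|_1>1/5$ for some stage and some $(i,s)$. Otherwise call it *light*. Heaviness can be checked in polynomial time. By Lemma 4.4, a heavy play proves that $\psi$ is satisfiable.

### 5.1 Boundedness and decay

**Lemma 5.1.** *Along every play, all vectors have $\ell_1$ norm at most $5$, and the final vector has $\ell_1$ norm at most $10/9$. If the play is light, the final vector has $\ell_1$ norm at most $2^{-n}$.*

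*Proof.* Consider a stage with input $p$ and output $p'$. At most $n+n^2$ coordinates are created, so their initial values have total magnitude at most

$$
2\beta(n+n^2)|p_1|\le\frac{\|p\|_1}{10n}.
$$

For a given $i$, step 2(b) adds $p_i(g^{i,+}-g^{i,-})/2$ to $u$ and $p_i(g^{i,+}+g^{i,-})/2$ to $q$. For a given $j$, the two moves in step 2(c) add

$$
u_j\left(\pm\frac{e_i+e_j}{2}\pm\frac{e_i-e_j}{2}\right)\in\{\pm u_je_i,\ \pm u_je_j\}
$$

to $q$. Step 2(c) therefore increases $\|q\|_1$ by at most $\|u\|_1$. By (2),

$$
\|p'\|_1\le\sum_i|p_i|\min\big\{1,\ \|g^{i,+}\|_1+\|g^{i,-}\|_1\big\}+\frac{\|p\|_1}{10n}.
$$

So a stage multiplies the norm by at most $1+1/(10n)$. All stage inputs and outputs thus have norm at most $e^{1/10}<10/9$. On a light play, the factor is at most $2/5+1/10=1/2$, which gives the bound $2^{-n}$.

It remains to bound the vectors inside a stage. By symmetry of the sets $G_\ell$, every partial sum of $g^{i,s}$ is the average of two elements of $Z$, so it has $\ell_1$ norm at most $1$. An unfinished step 2(b) therefore contributes at most $2|p_i|$ to the norm of $(u,q)$. During step 2(c), the mass of $u$ is counted at most twice. Hence $\|(u,q)\|_1\le2.2\|p\|_1$ throughout. Since $|t|\le\|p\|_1$, the whole vector has norm at most $4.2\|p\|_1<5$. ∎

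### 5.2 The value

Suppose $\psi$ is satisfiable, and let $y$ be as in Lemma 4.4. For $\sigma\in\{\pm1\}$, let $\mathcal G_\sigma$ be the game defined by the above moves with

$$
\theta^{\rm fin}=0.9\,\sigma y .
$$

By Lemma 5.1, the mean rewards lie in $[-1,1]$ and the features have Euclidean norm at most $1$. The transitions, owners and features depend only on $\psi$.

**Lemma 5.2.** *The game $\mathcal G_\sigma$ is linear Bellman complete and has value $0.9\,\sigma$.*

*Proof.* Completeness follows from Lemma 4.2. To find the value, we compute the composite backup of one stage at $\theta\in\mathbb R^n$. By Lemma 4.3, we may use the unsplit moves.

Undoing step 3 gives coefficient $0$ on $p$ and coefficient $\theta$ on $q$. No weight involves $q$, so the coefficient of $q$ remains $\theta$ throughout step 2.

Undoing the creation of a coordinate with coefficient $\lambda$ first subtracts $\beta|\lambda|$ from the coefficient of $p_1$ and then adds it back. Its net effect is simply to drop that coordinate.

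Now fix $i$. Undoing step 2(d) gives $u$ the coefficient $0$. Undoing step 2(c) changes the coefficient of $u_j$ to

$$
\sum_{s=\pm1}s\,\frac{|\theta_i+s\theta_j|}{2}=\theta_i\odot\theta_j .
$$

Undoing step 2(b) then adds

$$
\sum_{s=\pm1}s\,N\!\left(\frac{\theta_i\odot\theta+s\theta}{2}\right)
$$

to the coefficient of $p_i$. Thus the backup of a stage is the map $F$ of (1). For the first stage it is the first coordinate of $F$.

Let $\theta=\pm y$. Then $\theta_i\odot\theta=\theta_i\theta$. If $\theta_i=1$, we get $F(\theta)_i=N(\theta)-N(0)=1$. If $\theta_i=-1$, we get $F(\theta)_i=N(0)-N(-\theta)=-1$. So $F$ fixes $\pm y$, and by positive homogeneity it fixes $\theta^{\rm fin}$. Lemma 4.2 gives $V^\star=\theta^{\rm fin}_1=0.9\,\sigma$. ∎

### 5.3 Reachability

Continue to assume that $\psi$ is satisfiable. Define a *reference play* by making the following choices in every stage.

- Create every coordinate with value $0$.
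- In step 2(b), choose $g^{i,+}=y\circ w$ and $g^{i,-}=-y\circ w$.
- In step 2(c), add $|u_j|e_i$ to $q$ for each $j$.

Along this play every stage has output $e_1$. In particular, its mean payoff is $0.9\,\sigma$. A learner with unlimited computation can therefore determine $\sigma$ with probability $0.95$ from a single episode.

**Lemma 5.3.** *The game $\mathcal G_\sigma$ is $\rho$-reachable for $\rho=(\beta/12)^4/(5\sqrt d)=\Omega(d^{-13})$.*

*Proof.* Fix a step. Let $D$ be the convex hull of the vectors $\pm z$, where $z$ ranges over the vectors that can occur after this step. At the end of a stage, we regard the output as the register $q$. Rank the registers that are present in the order

$$
q<u<t<p .
$$

We claim that for every coordinate $k$ there is $\delta^k\in D$ such that $|\delta^k_k|\ge\beta/2$ and every other nonzero entry of $\delta^k$ has lower rank than $k$. Note that half the difference of two attainable vectors lies in $D$.

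*Coordinates of $q$ or $u$.* Compare the reference play with the action sequence that differs only in the first of the two moves creating $k$. Since $p_1=1$, coordinate $k$ differs by $2\beta$. Within the stage, no weight involves $q$, and weights involving $u$ affect only $q$. So the difference in $k$ persists, and it spreads only to registers of lower rank. Take half the difference.

*Coordinates of $p$.* In the first stage, $p$ is the scalar $1$, and we take the reference vector itself. In a later stage, apply the preceding comparison to the corresponding coordinate of $q$ in the previous stage. The resulting inputs $p$ differ by $2\beta$ in coordinate $k$ and agree elsewhere. Again take half the difference.

*The coordinate $t$.* Suppose the move being split has weight $sp_i$. By the previous case, some play enters the stage with $|p_i|\ge\beta$. By Lemma 4.3, it has two continuations, one with $t=sp_i$ and one with $t=0$. They agree on $p$, and we take half their difference. This proves the claim.

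Now suppose $|\langle z,\theta\rangle|\le1$ for all $z\in D$. Since $\|\delta^k\|_1\le5$,

$$
\frac\beta2|\theta_k|\le1+5\max\{|\theta_{k'}|:k'\text{ has lower rank than }k\},
$$

where an empty maximum is $0$. There are four ranks, so $\|\theta\|_\infty\le(12/\beta)^4$. By homogeneity, every unit vector $\theta$ has $|\langle z,\theta\rangle|\ge(\beta/12)^4/\sqrt d$ for some attainable $z$. A deterministic pair of policies reaches this $z$, and its feature is $z/5$. ∎

### 5.4 The lower bound

For a constant $C$, let $\mathscr C$ be the class of linear Bellman complete games that have two actions, deterministic transitions and horizon $H\le Cd^3$, are $1/(Cd^{13})$-reachable, and satisfy Assumption 2.2 with $B=Cd^{13}$.

**Theorem 5.4.** *There is a constant $C$ for which the following holds. Consider either of these tasks on games in $\mathscr C$.*

- *(a) Given that $V^\star\in\{\pm0.9\}$, output the sign of $V^\star$.*
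- *(b) Given that Max owns $x_1$ and the two values $Q_1^\star(x_1,a)$ are $0.9$ and $-0.9$, output the optimal first action.*

*If a self-play algorithm solves the task with probability at least $2/3$ in time $\mathrm{poly}(d)$, then $\mathsf{NP}=\mathsf{RP}$. If it does so in time $O(\exp(d^{1-c}))$ for some $c>0$, then rETH is false.*

*These conclusions hold even if the algorithm is given polynomial-size circuits for the transitions, owners and features, and may sample the reward at any state-action pair.*

The last step of the proof follows the simulation strategy of [KLLM22]: run the learner without informative rewards and wait for it to produce a certificate. Hiding the rewards through geometric decay goes back to [WAS21].

*Proof.* Consider task (a), and let $T$ be the learner's time bound. Under either hypothesis, $T2^{-n}\to0$, since $d\le3n+1$.

Given $\psi$, construct the moves above. Run the learner for at most $T$ steps, supplying the true transitions, owners and features. Whenever it completes a play, check whether the play is heavy. If so, stop and declare $\psi$ satisfiable. Otherwise return a uniformly random reward in $\{\pm1\}$. If no heavy play occurs, declare $\psi$ unsatisfiable. Since states are action histories, a reward query at an arbitrary state can be handled in the same way.

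This procedure takes time $\mathrm{poly}(n,T)$, and it never accepts an unsatisfiable formula.

Suppose $\psi$ is satisfiable, and let $\mathcal E$ be the event that the procedure accepts. By Lemmas 5.1–5.3, both $\mathcal G_{+1}$ and $\mathcal G_{-1}$ belong to $\mathscr C$ for a suitable $C$. In either game, a light play has mean reward at most $2^{-n}$ in absolute value. Its reward can therefore be coupled with a fair coin so that the two differ with probability at most $2^{-n}$.

Except with probability $T2^{-n}$, the simulation and a true run in $\mathcal G_\sigma$ thus agree up to the first heavy play. By Lemma 5.2, the true run outputs $\sigma$ with probability at least $2/3$. Hence

$$
\frac23\le\Pr[\mathcal E]+\Pr[\mathcal E^c\text{ and the simulated learner outputs }\sigma]+T2^{-n}.
$$

Summing over $\sigma\in\{\pm1\}$ gives

$$
\frac43\le1+\Pr[\mathcal E]+2T2^{-n}.
$$

So $\Pr[\mathcal E]\ge1/4$ for large $n$. Repeating the procedure a constant number of times yields an algorithm for 3SAT with one-sided error.

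If $T=\mathrm{poly}(d)$, this algorithm runs in polynomial time. If $T=O(\exp(d^{1-c}))$, then $d\le M^{1+o(1)}$ implies that it runs in time $2^{o(M)}$, contradicting rETH.

For task (b), prepend the scalar move $(L,c,\mathcal V)=(0,1,\{\pm1\})$, which lets Max choose the sign of the first stage's input. The value is linear in that input, so the two actions have values $\pm0.9\,\sigma$. The optimal action therefore reveals $\sigma$. Lemma 5.1 is unaffected. Reachability holds at the new step, and the attainable sets at later steps only grow. The same argument applies. ∎

## 6 Sample complexity

### 6.1 The value can be learned with few samples

The next proposition shows that Theorem 5.4 is a purely computational barrier and that its dependence on $d$ is nearly optimal. The method is global optimism [ZLKB20a], as adapted to games in [JLY22, HLWY22]. We include a proof to make the running time explicit.

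**Proposition 6.1.** *Let $\epsilon\in(0,1)$. In any linear Bellman complete game satisfying Assumption 2.2, self-play can estimate $V^\star$ to within $\epsilon$ with probability at least $4/5$, using $\tilde O(B^4H^4d^2/\epsilon^2)$ episodes and $|\mathcal A|(2dHB/\epsilon)^{O(d)}$ arithmetic operations.*

*Proof.* Let $T$ be the number of episodes. Let $\mathcal N_h$ consist of the points of the grid $(dT)^{-1}\mathbb Z^{d_h}$ with norm at most $BH$. Then $|\mathcal N_h|\le K:=(3BHdT)^d$.

In episode $k$, let $\Sigma_h$ be $I$ plus the sum of $\phi_h\phi_h^\top$ over earlier episodes. Let $\widehat{\mathcal T}_h\theta$ be the corresponding ridge regression estimate with labels $r_h+V_{h+1}(x_{h+1};\theta)$. For $\theta\in\mathcal N_{h+1}$ these labels are bounded by $2BH$, so $\|\mathcal T_h\theta\|_2\le2B^2H$. By Lemma 7.2 and a union bound, with probability at least $9/10$,

$$
\|\widehat{\mathcal T}_h\theta-\mathcal T_h\theta\|_{\Sigma_h}\le\zeta:=2B^2H+2BH\sqrt{d\log(1+T)+2\log(10HK)}\tag{3}
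$$

for all episodes, all $h$, and all $\theta\in\mathcal N_{h+1}$.

*The algorithm.* Call $(\theta_h)\in\prod_h\mathcal N_h$ *feasible* if $\|\theta_h-\widehat{\mathcal T}_h\theta_{h+1}\|_{\Sigma_h}\le2\zeta$ for all $h$. Find feasible sequences $\theta^+$ and $\theta^-$ that respectively maximize and minimize $V_1(x_1;\theta_1)$, with values $U_k$ and $L_k$. Each constraint involves two adjacent steps, so dynamic programming finds them with $HK^2$ feasibility checks.

Max plays greedily for $\theta^+$, and Min plays greedily for $\theta^-$. If nothing is feasible, play arbitrarily and set $U_k=H$ and $L_k=-H$. After $T$ episodes, output $U_k$ for the $k$ that minimizes $U_k-L_k$.

*Analysis.* Assume (3). Round each $\theta^\star_h$ toward zero to a point $\tilde\theta_h\in\mathcal N_h$, with error at most $1/T$. Assumption 2.2 gives $\|\tilde\theta_h-\mathcal T_h\tilde\theta_{h+1}\|_2\le2B/T$. Since $\Sigma_h\preceq TI$, the sequence $\tilde\theta$ is feasible. Therefore

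$$
L_k-1/T\le V^\star\le U_k+1/T .
$$

Put $\Delta_h=V_h(x_h;\theta^+_h)-V_h(x_h;\theta^-_h)$ and $\phi_h=\phi_h(x_h,a_h)$. Whoever owns $x_h$, the chosen action satisfies $V_h(x_h;\theta_h^+)\le\langle\phi_h,\theta_h^+\rangle$ and $V_h(x_h;\theta_h^-)\ge\langle\phi_h,\theta_h^-\rangle$. Feasibility and (3) then give

$$
\Delta_h\le\langle\phi_h,\theta_h^+-\theta_h^-\rangle\le\mathbb E[\Delta_{h+1}\mid x_h,a_h]+6\zeta\|\phi_h\|_{\Sigma_h^{-1}} .
$$

Thus $U_k-L_k\le6\zeta W_k$, where $W_k$ is the expectation of $\sum_h\|\phi_h\|_{\Sigma_h^{-1}}$ in episode $k$, conditional on the earlier episodes.

Whether or not (3) holds, Lemma 7.3 and Cauchy–Schwarz give $\mathbb E\sum_kW_k\le H\sqrt{2Td\log(1+T)}$. By Markov's inequality and a union bound, with probability at least $4/5$,

$$
\min_k(U_k-L_k)\le60\,\zeta H\sqrt{2d\log(1+T)/T}.
$$

The stated choice of $T$ makes the total error at most $\epsilon$. ∎

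### 6.2 An equilibrium cannot

The cancellation from Section 3.1 also lets a game hide states at which the choice of action matters, without affecting any backup. The example below is related to the observation of Cui and Du [CD22] that learning an equilibrium requires data on unilateral deviations.

**Theorem 6.2.** *For every $H\ge2$ there is a family of $1$-reachable, linear Bellman complete games with two actions and $d=B=1$ for which the following holds. Any self-play algorithm that, on every game in the family, outputs with probability at least $2/3$ a policy $\mu$ with $\min_\nu V^{\mu,\nu}\ge V^\star-1/4$ needs at least $2^{H-1}/3$ episodes.*

*Proof.* The games are indexed by $b\in\{0,1\}^{H-1}$ and $\sigma\in\{\pm1\}$. During the first $H-1$ steps, Min writes a binary string one bit at a time. All features in these steps are $1$, and all rewards are $0$.

If the string differs from $b$, the game moves to a state whose features are $0$. If it equals $b$, the game moves with equal probability to a Max state $x^+$ or a Min state $x^-$. At each of these two states, the actions have features $1$ and $-1$. The last reward is $\sigma\phi_H(x_H,a_H)$.

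Since $V_H(x^+;\theta)+V_H(x^-;\theta)=|\theta|-|\theta|=0$, completeness holds with $\mathcal T_{H-1}\theta=0$ and with $\mathcal T_h\theta=\theta$ for $h<H-1$. The game is $1$-reachable, it has $B=1$, and its value is $0$.

Let $f\in[-1,1]$ be the mean feature that $\mu$ chooses at $x^+$. By writing $b$ and playing optimally at $x^-$, Min holds the expected reward to $(\sigma f-1)/2$. A successful policy must therefore have $\sigma f\ge1/2$.

Choose $b$ and $\sigma$ uniformly at random. Couple the algorithm with a run in which every string leads to the state with zero features. In $T$ episodes, that run writes $b$ with some probability $\eta\le T/2^{H-1}$. If it does not write $b$, the two runs agree and the output is independent of $\sigma$. The success probability is thus at most $\eta+(1-\eta)/2$. For this to reach $2/3$ we need $\eta\ge1/3$. ∎

## 7 Useful lemmas

### 7.1 Label cover

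A *label cover* instance consists of a bipartite multigraph, left and right alphabets, and for each edge $e$ a possibly partial map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ maps the label of its left endpoint to the label of its right endpoint.

**Theorem 7.1** (Moshkovitz and Raz [MR10]). *For every constant $\delta>0$, there is a polynomial-time reduction from 3CNF formulas with $M$ clauses to label cover instances of size $M^{1+o(1)}$ over constant-size alphabets. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $\delta$ fraction of the edges.*

### 7.2 Concentration and elliptical potential

Let $\phi_1,\dots,\phi_T$ lie in the unit ball of $\mathbb R^d$, and put $\Sigma_k=I+\sum_{i<k}\phi_i\phi_i^\top$.

**Lemma 7.2** ([APS11]). *Suppose that the labels satisfy $|Y_i|\le R$ and have mean $\langle\phi_i,\theta\rangle$ conditional on $\phi_i$ and the past. With probability at least $1-\delta$, for all $k\le T$,*

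$$
\Big\|\Sigma_k^{-1}\sum_{i<k}\phi_iY_i-\theta\Big\|_{\Sigma_k}\le\|\theta\|_2+R\sqrt{d\log(1+T)+2\log(1/\delta)} .
$$

**Lemma 7.3** ([APS11]). *We have $\sum_{k=1}^T\|\phi_k\|^2_{\Sigma_k^{-1}}\le2d\log(1+T)$.*
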